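# Truncation Length and the Number of Actions in Infinite-horizon Partially Observable Markov Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sang and Maheshwari showed that, under forgetting conditions, a partially observable Markov game (POMG) has approximate equilibria that use only the last $\ell$ observations. Their error bound depends on the rewards only through their size. We ask whether one truncation length still serves all rewards when private signals are correlated through a mixing hidden state. It does not: for patient players, the length must grow logarithmically with the number $A$ of actions.

For every uncontrolled chain with positive transitions, we construct $\ell$-truncated coarse correlated equilibria, and Nash equilibria in the zero-sum case, with normalized gap $O(\log A/\ell)$ at every discount factor. Conversely, on an open set of positive kernels, zero-sum games with $2^{O(\ell)}$ actions keep a constant gap. The rate $1/\ell$ is also optimal, already with two actions, although all filters forget exponentially fast.

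## I. Introduction

A player in a POMG acts on a private history that grows without bound. The simplest remedy is to keep only the last $\ell$ observations. Sang and Maheshwari [1] justify this within the common-information framework of [2]. Their bound on the Nash gap involves the forgetting rates, the discount factor and the largest reward, but not the action sets. One can therefore choose $\ell$ before knowing which game will be played.

This uniformity rests on [1, Assumption 5], which asks for much more than filter stability. A player's discarded observations must say almost nothing about the opponents' *entire* windows. But the newest observation that she discards is adjacent in time to the oldest one that an opponent keeps, however large $\ell$ is. Mixing of the state does not remove this dependence. We are led to the following question:

> If the state mixes and private signals are correlated, does one truncation length serve all bounded rewards? If not, what does the required length depend on?

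We show that it depends on the number of actions, and we find the order of this dependence.

- A gap $O(\log A/\ell)$ is achievable uniformly in the discount factor. This holds for Nash equilibrium in two-player zero-sum games and for coarse correlated equilibrium in general-sum games (Theorem 1).
- The logarithm is necessary. On a fixed open set of positive kernels, zero-sum games with $2^{O(\ell)}$ actions have no good $\ell$-truncated profile for patient players (Theorem 2).
- The rate $1/\ell$ is necessary with two actions. A single game can force the rate $\ell^{-1-\kappa}$ for all $\ell$, for any given $\kappa>0$ (Theorem 3).

Both obstructions come from conflict of interest. With a common reward, the loss is exponentially small in $\ell$ and independent of $A$ (Proposition 1).

The upper bound uses the fact that an action carries at most $\ln A$ nats about the history. Most lags therefore have little influence, and a cut at a random lag is cheap. For the lower bound, the players report their histories, each signal authenticates an older one, and a noise-tolerant rule penalizes the player whose report breaks down.

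### A. Related Works

Finite windows are near optimal for one agent under filter stability [3]. For games, Jordan and Kamgarpour [4] obtain exponential bounds in a model with independent local chains, and [5] treats zero-sum games with public signals under a Doeblin condition. Theorems 2 and 3 show that filter stability does not yield exponential bounds when private signals are correlated.

The closest work is that of Gensbittel, Pęski and Renault [6], a zero-sum counterpart of Rubinstein's e-mail game [7]. They give alternate terms of a Markov chain to two players and show that longer and longer fragments do not converge in value, uniformly over payoffs. Their chain has forbidden transitions, and their game penalizes the first impossible report.

Theorem 2 uses their alternating chain and reporting game. With positive kernels, however, no report is impossible, and honest reports contain a positive density of unlikely transitions. We replace their test by one based on the exponential mechanism [8], and use an explicit chain built from one-time authentication codes [9]. The resulting obstruction survives perturbation of the kernel. Theorem 1 adds that, for positive chains, a constant gap *requires* exponentially many actions.

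The proof of Theorem 1 uses the minimax argument of Hart and Schmeidler [10], the entropy bound on martingale variation (see [11], and [12] for a related use in prediction), and the contraction of conditioned Markov chains [13]. The example behind Theorem 3 was suggested by Burke's output theorem [14] and by lower bounds for linear operator equations [15].

## II. Preliminaries

### A. Partially Observable Markov Game

There are $N\ge2$ players, a finite state set $\mathcal S$, and finite action and observation sets $\mathcal A_i,\mathcal O_i$. We write $A=\max_i|\mathcal A_i|$ and assume $A\geq 2$. The rewards satisfy $|r_i(s,a)|\le\bar r$ and are discounted by $\delta\in[0,1)$.

The initial state has law $\rho_0$, and the joint observation is $o_t\sim\mathcal E(\cdot\mid s_t)$. The kernel $\mathcal E$ is arbitrary. In particular, a public signal is a component shared by all the $o_{i,t}$.

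**Assumption 1 (Uncontrolled information).** The state evolves as $s_{t+1}\sim\mathcal T(\cdot\mid s_t)$. Player $i$'s history at time $t$ is $(o_{i,0},\dots,o_{i,t})$.

**Assumption 2 (Mixing).** All entries of $\mathcal T$ are positive. We set
$$\eta=\min_{s,\bar s,s'}\frac{\mathcal T(s'\mid s)}{\mathcal T(s'\mid\bar s)}\in(0,1].$$

**Remark 1.** Under full support, the strategy independence of beliefs assumed in [1] already makes the information uncontrolled. In the notation of [1], suppose that every sequence of increments has positive probability under every profile, and that each player has at least two private histories at each time.

Change one player's action at one private history $p_i$ at time $t$. Since $p_{t+1}$ contains $p_t$, the triples $(s_{t+1},c_{t+1},p_{t+1})$ with $p_{i,t}\ne p_i$ keep their probabilities. By strategy independence, all conditional probabilities given $c_{t+1}$ are unchanged too. Hence $\mathbb P(c_{t+1})$ is unchanged, and so is the law of the whole triple.

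### B. Truncated Profiles and Their Gap

A *rule* $g_i$ at time $t$ maps player $i$'s history to $\Delta(\mathcal A_i)$. A *prescription* is a deterministic rule. A random prescription induces a rule, and every rule arises this way. Let $u_{i,t}(g)$ be the expected time-$t$ reward under the rules $g=(g_j)_j$.

**Definition 1.** A *profile* $\mu=(\mu_t)_{t\ge0}$ draws a joint prescription $\gamma\sim\mu_t$ at each time, independently of everything else.

- It is a *strategy profile* if every $\mu_t$ is a product distribution.
- It is *$\ell$-truncated* if its prescriptions use only the last $\min(\ell,t+1)$ observations.
- An $\ell$-truncated profile is *stationary* if $\mu_t$ is the same for all $t\ge\ell-1$.

By Assumption 1, a deviation can be optimized separately at each time. The largest normalized gain from an unrestricted deviation is therefore
$$\operatorname{Gap}(\mu)=(1-\delta)\max_i\sum_{t\ge0}\delta^t\max_{g_i}\mathbb E_{\gamma\sim\mu_t}\big[u_{i,t}(g_i,\gamma_{-i})-u_{i,t}(\gamma)\big].$$
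For a strategy profile, this is $1-\delta$ times the Nash gap of [1]. For a general profile, it is the coarse correlated equilibrium gap.

*Zero-sum* will mean $N=2$ and $r_2=-r_1$. In that case let $\mu_{1,t},\mu_{2,t}$ be the marginal rules, and put
$$D_t=\max_{g_1}u_{1,t}(g_1,\mu_{2,t})-\min_{g_2}u_{1,t}(\mu_{1,t},g_2)\ \ge 0 .$$
This is the sum of the two players' gains at time $t$. Hence
$$(1-\delta)\sum_t\delta^tD_t\le2\operatorname{Gap}(\mu).\tag{1}$$
The left side of (1) is also an upper bound on the gap of the product of the marginals.

## III. How Long the Truncation Must Be

### A. Approximation Gap due to Truncation

**Theorem 1 (Upper bound).** Under Assumptions 1 and 2, for every $\ell\ge1$ there is a stationary $\ell$-truncated profile $\mu$ such that, for all $\delta$,
$$\operatorname{Gap}(\mu)\le\epsilon(\ell):=\frac{160\,\bar r\,(N-1)\ln A}{\eta\,\ell}.$$
In a zero-sum game, there is a stationary $\ell$-truncated strategy profile with gap at most $2\epsilon(\ell)$ for all $\delta$.

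The bound does not depend on $\mathcal E$, and it depends on the state chain only through $\eta$. For comparison, cooperation allows a bound that is uniform over action sets.

**Proposition 1 (Common reward).** Suppose also that all $r_i$ are equal, and let $\tau=\min_{s,s'}\mathcal T(s'\mid s)$. Some stationary $\ell$-truncated strategy profile earns, at every time, within $2\bar r(1-\tau)^{\ell-1}$ of the best full-history profile.

### B. Dependence on the Number of Actions

**Example 1 (Authentication chain).** Let $q=8191=2^{13}-1$, which is prime, and let $Z=\mathbb F_q^3$. For $v,w\in Z$, write
$$v\to w\quad\Longleftrightarrow\quad w_0=v_1+w_1v_2+w_2v_2^2 .$$
Every element has $q^2$ successors and $q^2$ predecessors. Thus
$$K(v,w)=(1-1/q)\,q^{-2}\,\mathbf 1\{v\to w\}+q^{-4}$$
is positive and doubly stochastic. The state is $s_t=(x_t,y_t)\in Z^2$, with kernel
$$\mathcal T_0(x',y'\mid x,y)=K(x',y')\,K(y',x).$$
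Player 1 observes $x_t$, and player 2 observes $y_t$.

**Theorem 2 (No truncation length serves all rewards).** The kernel $\mathcal T_0$ has a neighborhood $\mathcal U$ with the following property. For every $\ell\ge1$ there is a zero-sum reward with $\bar r=1$ and $A\le2^{39(\ell+1)}$ such that
$$\operatorname{Gap}(\mu)\ge\delta^{\ell+1}/8$$
for all $\mathcal T\in\mathcal U$, all $\rho_0$, all $\delta$, and all $\ell$-truncated profiles $\mu$.

Playing exact stage equilibria for the first $\ell$ periods always gives a gap of at most $2\bar r\delta^\ell$. The worst case over rewards is therefore of order exactly $\delta^\ell$. Only discounting makes it small.

### C. Dependence on the Accuracy

**Example 2.** The state is $(\alpha_t,\xi_t)\in\{\pm1\}^2$, with $\rho_0$ uniform. Players 1 and 2 observe $x_t$ and $y_t$ in $\{\pm1\}$, respectively. The kernels are
$$\mathcal T(\alpha',\xi'\mid\alpha,\xi)=\tfrac14\big(1+\tfrac{\xi\alpha'}2\big),\qquad
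\mathcal E(x,y\mid\alpha,\xi)=\tfrac14\big(1+\tfrac{x\xi}3+\tfrac{y\alpha}3-\tfrac{xy}{18}\big).$$

**Theorem 3 (The rate $1/\ell$ is optimal).**

1. In Example 2, for every $\ell\ge1$ there is a zero-sum reward with $A=2$ and $\bar r\le2$ such that every $\ell$-truncated profile has gap at least $\delta^{144\ell}/(3456\,\ell)$.
2. For every $\kappa>0$ there are $c_\kappa>0$ and a single zero-sum game, with $A=2$, $\bar r\le 2$ and Assumptions 1 and 2 satisfied, in which every $\ell$-truncated profile has gap at least $c_\kappa\delta^{144\ell}\ell^{-1-\kappa}$, for all $\ell$ and $\delta$.

Fix a two-player information structure $(\rho_0,\mathcal T,\mathcal E)$. Let $\ell^*(A,\varepsilon)$ be the least $\ell$ such that, for every $\delta$ and every zero-sum reward with $\bar r\le1$ and at most $A$ actions per player, some $\ell$-truncated strategy profile has gap at most $\varepsilon$.

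**Corollary 1.** Under Assumptions 1 and 2,
$$\ell^*(A,\varepsilon)\le\lceil320\ln A/(\eta\varepsilon)\rceil.$$
In Example 1, $\ell^*(A,\varepsilon)=\Theta(\log A)$ for every fixed $\varepsilon\in(0,1/8)$. In Example 2, $\ell^*(A,\varepsilon)=\Theta(1/\varepsilon)$ as $\varepsilon\to0$, for every fixed $A\ge2$.

**Remark 2.** With a stationary initial law and a stationary prior at the start of the window, both examples satisfy Assumptions 1–4 of [1] with $f=g=0$. The condition they lack is Assumption 5.

### D. Intermediate Results

Theorem 1 rests on two lemmas, both under Assumptions 1 and 2. Fix a time $t$. Let $\mathcal F_{i,k}$ be generated by player $i$'s last $k$ observations, and $\mathcal H_k$ by all states and observations of the last $k$ periods.

The first lemma is what survives of [1, Assumption 5]. A player's belief about the last $k$ periods is insensitive to observations that lie well before those periods.

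**Lemma 1.** Let $1\le k\le m\le m'\le t+1$. Let $h$ be $\mathcal H_k$-measurable with values in a normed space, and put $\Delta=\mathbb E[h\mid\mathcal F_{i,m'}]-\mathbb E[h\mid\mathcal F_{i,m}]$. Then
$$\|\Delta\|\le2(1-\eta)^{m-k}\sup\|h\|,\qquad \mathbb E\|\Delta\|^2\le4(1-\eta)^{m-k}\,\mathbb E\|h\|^2 .$$

The second lemma bounds the total cost of all possible cuts, independently of their number.

**Lemma 2.** Let $b=\lceil2/\eta\rceil$ and $Mb\le t+1$. Let each rule $g_j$ be $\mathcal F_{j,Mb}$-measurable, and put $g_j^k=\mathbb E[g_j\mid\mathcal F_{j,kb}]$. For every player $i$,
$$\sum_{k=1}^M\big|u_{i,t}(g_i,g^k_{-i})-u_{i,t}(g^k)\big|\le C:=16\sqrt2\,\bar r\,(N-1)\ln A .$$

The next lemma says that, in Example 1, links rarely break and are hard to forge. For $t\ge\ell+1$, put $n=2\ell+2$ and list the signals from newest to oldest:
$$(z_1,z_2,z_3,z_4,\dots)=(x_t,y_t,x_{t-1},y_{t-1},\dots).$$

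**Lemma 3.** There is a neighborhood $\mathcal U$ of $\mathcal T_0$, independent of $\ell$, $t$ and $\rho_0$, on which each event below has conditional probability at most $5/q$.

- (a) The event $z_{k-1}\not\to z_k$, for $2\le k\le n$, given all signals up to time $t$ except $z_k$.
- (b) The event $z_k\to w$, for $1\le k<n$ and $w\ne z_{k+1}$, given all these signals except $z_k$.
- (c) The event $z_{n-1}\to w$, for any $w$, given all these signals except $z_{n-1},z_n$.

Here $w$ may depend on the conditioning signals.

The last lemma exhibits a use for long memory in Example 2.

**Lemma 4.** In Example 2, take actions in $\{\pm1\}$ and $r_1=a_1(a_2+\beta\xi)$, where $0<\beta\le1/(144\sqrt\ell)$. Let $t\ge144\ell$.

- (a) Player 1 has a rule that earns at least $\beta/(6\sqrt\ell)$ against every rule of player 2 that uses only the last $\ell$ observations.
- (b) Player 2 has a rule that holds every rule of player 1 to at most $\beta/(12\sqrt\ell)$.

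## IV. Conclusion

When private signals are correlated, the information structure alone does not determine a sufficient truncation length. For patient players in zero-sum games, the worst-case length is of order $\log A$ at fixed small accuracy, and of order $1/\varepsilon$ for fixed action sets. The same orders hold for coarse correlated equilibria with a fixed number of players.

We have shown each factor of $\log A/\varepsilon$ to be necessary separately. Whether their product is necessary remains open. Also, unlike Theorem 2, Theorem 3 uses an exact cancellation in the kernel, and we do not know the rate for generic kernels with fixed action sets.

## V. Proofs

### a) Proof of Lemma 1

Put $t_0=t-m+1$ and $t_1=t-k+1$. Given either $\mathcal F_{i,m}$ or $\mathcal F_{i,m'}$, the states $s_{t_0},\dots,s_{t_1}$ form a Markov chain. Its kernels are the same in both cases:
$$Q_v(s'\mid s)=\frac{\mathcal T(s'\mid s)L_v(s')}{Z_v(s)},\qquad L_v(s')=\mathbb P(o_{i,v+1},\dots,o_{i,t}\mid s_{v+1}=s').$$
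The normalizers $Z_v(s)$ are positive by Assumption 2.

If $Z_v(s)\le Z_v(\bar s)$, then $Q_v(\cdot\mid s)\ge\eta\,Q_v(\cdot\mid\bar s)$. Any two rows therefore overlap in mass at least $\eta$, so $Q_v$ contracts total variation by the factor $1-\eta$. The two posteriors $\nu,\nu'$ of $s_{t_1}$ thus satisfy
$$\|\nu-\nu'\|_1\le2(1-\eta)^{m-k}.$$

Let $H(s)=\mathbb E[h\mid\mathcal F_{i,k},s_{t_1}=s]$, with $H(s)=0$ at impossible states. Given $s_{t_1}$, the last $k$ periods are independent of earlier observations. Hence $\Delta=\sum_s(\nu'(s)-\nu(s))H(s)$, which gives the first bound.

By Cauchy–Schwarz,
$$\|\Delta\|^2\le\|\nu-\nu'\|_1\sum_s\big(\nu(s)+\nu'(s)\big)\|H(s)\|^2 .$$
The last sum has expectation $2\,\mathbb E\|H(s_{t_1})\|^2\le2\,\mathbb E\|h\|^2$. This gives the second bound. ∎

### b) Proof of Lemma 2

For $k\ge2$, put $d_{j,k}=g_j^k-g_j^{k-1}$ and $G_{j,k}=(\mathbb E\|d_{j,k}\|_1^2)^{1/2}$. Pinsker's inequality and the martingale property give
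$$G_{j,k}^2\le2\,\mathbb E\,\mathrm{KL}(g_j^k\,\|\,g_j^{k-1})=2\,\mathbb E\big[\mathrm{Ent}(g_j^{k-1})-\mathrm{Ent}(g_j^k)\big].$$
The entropies telescope, so
$$\sum_kG_{j,k}^2\le2\ln A.\tag{2}$$

Let $h_k\in\mathbb R^{\mathcal A_i}$ be the random vector $h_k(a_i)=r_i(s_t,a_i,g_{-i}^k)$, with $r_i$ extended multilinearly. It is $\mathcal H_{kb}$-measurable. Put $h_0=0$ and $B_k=(\mathbb E\|h_k-h_{k-1}\|_\infty^2)^{1/2}$.

We have $B_1\le\bar r$. Changing one opponent's rule at a time gives $B_k\le\bar r\sum_{j\ne i}G_{j,k}$ for $k\ge2$. Since $2\ln A\ge1$,
$$\sum_kB_k^2\le\bar r^2\big(1+2(N-1)^2\ln A\big)\le4\bar r^2(N-1)^2\ln A.\tag{3}$$

The $k$-th difference in the lemma equals
$$\mathbb E\langle g_i-g_i^k,h_k\rangle=\sum_{1\le m\le k<p\le M}\mathbb E\langle d_{i,p},h_m-h_{m-1}\rangle .$$
The vector $d_{i,p}$ is $\mathcal F_{i,pb}$-measurable and has mean zero given $\mathcal F_{i,(p-1)b}$. In each term we may therefore replace $h_m-h_{m-1}$ by the difference of its conditional expectations given these two $\sigma$-fields. Since $(1-\eta)^{b/2}\le1/2$, Lemma 1 yields
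$$\big|\mathbb E\langle d_{i,p},h_m-h_{m-1}\rangle\big|\le2\cdot2^{-(p-m-1)}G_{i,p}B_m .$$

Each pair $m<p$ occurs for $p-m$ values of $k$. Group the pairs by $e=p-m$ and apply Cauchy–Schwarz. The sum in the lemma is at most
$$2\sum_{e\ge1}e\,2^{-(e-1)}\Big(\sum_pG_{i,p}^2\Big)^{1/2}\Big(\sum_mB_m^2\Big)^{1/2}.$$
The series in $e$ sums to $4$, so (2) and (3) give the bound $C$. ∎

### c) Proof of Theorem 1

Note that $b\le3/\eta$. If $\ell<b$, then $\epsilon(\ell)\ge2\bar r$ and any profile works. Otherwise put $n_0=\lfloor\ell/b\rfloor$, so that $n_0\ge\eta\ell/6$.

*Step 1: the stationary chain.* Suppose first that the chain is stationary. The payoffs $u_i$ of rules with bounded windows then do not depend on the time.

Fix $M$ with $Mb\ge\ell$, and consider an auxiliary finite zero-sum game. The minimizer chooses a joint prescription $\gamma$ on windows of length $\ell$. The maximizer chooses a player $i$ and a prescription $\hat\gamma_i$ on windows of length $Mb$. The payoff is $u_i(\hat\gamma_i,\gamma_{-i})-u_i(\gamma)$.

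A mixed strategy of the maximizer amounts to probability weights $\lambda_i$ and rules $g_i$, with $g_i$ arbitrary when $\lambda_i=0$. Let the minimizer draw $k$ uniformly from $\{1,\dots,n_0\}$ and then draw independent prescriptions that induce the rules $g_j^k$. By Lemma 2, the expected payoff is
$$\frac1{n_0}\sum_{k=1}^{n_0}\sum_i\lambda_i\big[u_i(g_i,g_{-i}^k)-u_i(g^k)\big]\le\frac C{n_0}.$$

By the minimax theorem, some distribution $\sigma$ over $\gamma$ holds every deviation with window $Mb$ to a gain of at most $C/n_0$. The sets of such $\sigma$ are nonempty, compact and decreasing in $M$. Hence one $\sigma$ works for all $M$.

*Step 2: an arbitrary initial law.* Let $\mu_t=\sigma$ for $t\ge\ell-1$. At earlier times, play a Nash equilibrium of the finite stage game.

Fix $t\ge\ell-1$ and put $m=\lfloor(t+1-\ell)/2\rfloor$. Player $i$'s reward vector against $\sigma_{-i}$ is $\mathcal H_\ell$-measurable and bounded by $\bar r$. By the first bound of Lemma 1, restricting her best reply to a window of length $\ell+m$ costs at most $2\bar r(1-\eta)^m$.

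That window starts at time $m$ or later. The law of the states and observations in it is therefore within $(1-\eta)^m$ of the stationary law in total variation. Passing to the stationary law changes her gain by at most $4\bar r(1-\eta)^m$. Her gain at time $t$ is thus at most $C/n_0+6\bar r(1-\eta)^m$.

Each value of $m$ occurs for two values of $t$, and $(1-\delta)\delta^{\ell-1}\le1/\ell$. Consequently,
$$\operatorname{Gap}(\mu)\le\frac{6C}{\eta\ell}+\frac{12\bar r}{\eta\ell}\le\epsilon(\ell).$$
In the zero-sum case, take the product of the marginals and use (1). ∎

### d) Proof of Proposition 1

For a joint prescription $\gamma$ on windows of length $k$, let $\Phi_k(\gamma,s)$ be the expected reward given that the first state of the window is $s$. Put
$$U_k=\max_\gamma\max_s\Phi_k(\gamma,s),\qquad L_k=\max_\gamma\min_s\Phi_k(\gamma,s).$$
Ignoring the oldest observation shows that $L_{k+1}\ge L_k$.

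Let $(\gamma,s)$ attain $U_{k+1}$. Fixing the oldest joint observation at $o$ turns $\gamma$ into a joint prescription $\gamma^o$ on windows of length $k$. Then
$$U_k-U_{k+1}=\sum_{o,s'}\mathcal E(o\mid s)\,\mathcal T(s'\mid s)\big[U_k-\Phi_k(\gamma^o,s')\big]\ge\tau(U_k-L_k).$$
Indeed, all brackets are nonnegative, and for each $o$ one of them is at least $U_k-L_k$.

It follows that $U_k$ is nonincreasing and $U_\ell-L_\ell\le2\bar r(1-\tau)^{\ell-1}$. At any time $t\ge\ell-1$, the optimum is at most $U_{t+1}\le U_\ell$, while a prescription attaining $L_\ell$ earns at least $L_\ell$. At earlier times, play optimally. ∎

### e) Proof of Lemma 3

First take $\mathcal T=\mathcal T_0$. For any $v,w\in Z$, exactly $q$ points $e$ satisfy $v\to e\to w$. The coordinate $e_2$ is free, the relation $e\to w$ determines $e_1$, and the relation $v\to e$ then determines $e_0$.

Write $K=(1-1/q)K_0+U/q$, where $K_0$ moves to a uniform successor and $U$ moves to a uniform point. The count above gives $K_0^2=U$. By double stochasticity, $K^2=U$ as well.

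For $2\le k\le n$, the conditional law of $z_k$ is $e\mapsto q^3K(z_{k-1},e)K(e,z_{k+1})$. This is a mixture whose main component, of weight $(1-1/q)^2\ge1-2/q$, is uniform on the $q$ points with $z_{k-1}\to e\to z_{k+1}$. So event (a) has probability at most $2/q$.

The conditional law of $z_1$ is $K(\cdot,z_2)$. Its main component has weight $1-1/q$ and is uniform on the predecessors of $z_2$.

Under the main component in either case, $e\to z_{k+1}$ holds and $e_2$ is uniform. Suppose also that $e\to w$ with $w\ne z_{k+1}$. Subtracting the two relations shows that $e_2$ is a root of a fixed nonzero polynomial of degree at most two. So event (b) has probability at most $2/q+2/q$.

In (c), summing out $z_n$ and using $K^2=U$ shows that $z_{n-1}$ has conditional law $K(z_{n-2},\cdot)$. Under this law its last two coordinates are jointly uniform. So the event has probability $1/q$.

Now let $\mathcal T$ be any positive kernel. Each conditional law above concerns part or all of one state $s_v$ with $v\ge1$. It is proportional to $\mathcal T(s_v\mid s_{v-1})\mathcal T(s_{v+1}\mid s_v)$, with the second factor absent if $v=t$. There are finitely many such laws, they do not depend on $\ell$, $t$ or $\rho_0$, and they are continuous in $\mathcal T$. The bound $4/q$ at $\mathcal T_0$ therefore gives $5/q$ on a neighborhood. ∎

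### f) Proof of Theorem 2

*The game.* Player 1 owns the odd sites in $\{1,\dots,n\}$, and player 2 owns the even sites. An action is a report $\hat z_k\in Z$ for each site that the player owns. Thus $A=q^{3(\ell+1)}\le2^{39(\ell+1)}$.

Check $1$ passes if $\hat z_1=x_t$. For $2\le k\le n$, check $k$ passes if $\hat z_{k-1}\to\hat z_k$. Put $W_0=0$. Let $W_k=W_{k-1}+1$ if check $k$ passes, and $W_k=W_{k-1}-1$ otherwise. Define the weights
$$\omega_j=\frac{2^{W_j}}{\sum_{k=0}^n2^{W_k}},\qquad0\le j\le n .$$

Call $j$ a *peak* if it is a local maximum of $W$, endpoints included. So check $j$ passes unless $j=0$, and check $j+1$ fails unless $j=n$. A peak $j<n$ *blames* the owner of site $j+1$. Define
$$r_1=\sum_{j\text{ blames player }2}\omega_j\ -\sum_{j\text{ blames player }1}\omega_j .$$
This is a function of the current state and the actions, and $|r_1|\le1$.

*Two properties of the weights.* From any index, walk uphill in one direction to a peak. If the peak is at distance $d$, its weight is $2^d$ times larger. Each peak therefore accounts for at most $1+2\sum_{d\ge1}2^{-d}=3$ times its own weight, and
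$$\sum_{\text{peaks }j}\omega_j\ge\tfrac13 .\tag{4}$$

Next, changing one report alters at most two checks. It changes every difference $W_j-W_k$ by at most $4$, and hence every $\omega_j$ by a factor of at most $16$.

Suppose that a $\sigma$-field $\mathcal G$ determines all checks except at most two, and that $\mathbb P(B\mid\mathcal G)\le5/q$. Bounding $\omega_j$ by $16$ times its smallest possible value given $\mathcal G$, we obtain
$$\mathbb E[\omega_j\mathbf 1_B]\le\frac{80}q\,\mathbb E\,\omega_j .\tag{5}$$

*An honest player is rarely blamed.* Fix $t\ge\ell+1$. Let one player report her true signals, and let her opponent use any prescription. Mixed rules follow by averaging. The opponent's report is then a function of his own signals.

Suppose that peak $k-1$ blames the honest player, so that $\hat z_k=z_k$. Then $k\ge2$, because an honest first report passes check $1$. Also, check $k-1$ passes and check $k$ fails. One of two events must occur:

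- If $\hat z_{k-1}=z_{k-1}$, then $z_{k-1}\not\to z_k$.
- Otherwise $k\ge3$, $\hat z_{k-1}\ne z_{k-1}$ and $z_{k-2}\to\hat z_{k-1}$.

For the first event, condition on all signals except $z_k$. For the second, condition on all signals except $z_{k-2}$. In both cases the omitted signal belongs to the honest player. The opponent's report is therefore fixed, and at most two checks remain undetermined.

Lemma 3(a), (b) and (5) now apply to the two events, with $j=k-1$. Since the weights sum to one,
$$\mathbb E\sum_{j\text{ blames the honest player}}\omega_j\le\frac{160}q.\tag{6}$$
In particular, an honest player 2 holds player 1 to at most $160/q$.

*A truncated player is often blamed.* Let player 1 be honest, and let player 2 use only his last $\ell$ observations $z_2,z_4,\dots,z_{n-2}$. Condition on all signals except $z_{n-1}$ and $z_n$. This fixes every report except $\hat z_{n-1}=z_{n-1}$.

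The index $n$ is a peak only if $z_{n-1}\to\hat z_n$. By Lemma 3(c) and (5), this peak has expected weight at most $80/q$. Every other peak blames someone. By (4) and (6),
$$\mathbb E\,r_1\ge\Big(\frac13-\frac{80}q-\frac{160}q\Big)-\frac{160}q=\frac13-\frac{400}q .$$

Combining the two guarantees, every $\ell$-truncated profile satisfies
$$D_t\ge\frac13-\frac{560}q\ge\frac14\qquad\text{for all }t\ge\ell+1.$$
The theorem follows from (1). ∎

### g) Proof of Lemma 4

Sum out $\alpha_t$. Given the past, the triple $(x_t,y_t,\xi_t)$ has law $P(\cdot\mid\xi_{t-1})$, where
$$P(x,y,\xi'\mid\xi)=\tfrac18\big(1+\tfrac{x\xi'}3+\tfrac{y\xi}6-\tfrac{xy}{18}\big).$$
This also holds at $t=0$ with an auxiliary uniform $\xi_{-1}$. Summing over $y$ shows that the pairs $(x_t,\xi_t)$ are i.i.d., with $x_t$ uniform and $\mathbb E[\xi_t\mid x_t]=x_t/3$. We identify a rule with its mean action in $[-1,1]$.

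*Part (a).* For $w\in\mathbb C$, put $\nu_w(\xi)=\frac12(1+w\xi/3)$. Direct summation gives
$$\sum_{x,y}(1+wx)P(x,y,\xi'\mid\xi)=\nu_w(\xi'),\qquad
\sum_{\xi,x}\nu_w(\xi)(1+wx)P(x,y,\xi'\mid\xi)=\tfrac12\nu_w(\xi').$$
Apply the first identity at time $t-\ell$ and the second at the next $\ell$ times. For every $\mathbf y\in\{\pm1\}^\ell$,
$$\mathbb E\Big[\prod_{v=t-\ell}^t(1+wx_v)\,\mathbf 1\{(y_{t-\ell+1},\dots,y_t)=\mathbf y\}\Big]=2^{-\ell}.$$

Let $X=\sum_{v=t-\ell}^tx_v$. Take $w=\mathrm i\tan\phi$ and use $e^{\mathrm i\phi x}=\cos\phi\,(1+wx)$. The conditional characteristic function of $X$ given player 2's window is then $\cos^{\ell+1}\phi$, whatever the window. So $X$ is independent of that window.

Player 1 plays $\operatorname{sign}X$, with $\operatorname{sign}0=0$. Her action has mean zero and is independent of player 2's action. The sharp Khinchin inequality [16] gives $\mathbb E|X|\ge\sqrt{(\ell+1)/2}$. She therefore earns
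$$\frac\beta3\,\mathbb E[x_t\operatorname{sign}X]=\frac{\beta\,\mathbb E|X|}{3(\ell+1)}\ge\frac\beta{6\sqrt\ell}.$$

*Part (b).* Put $\zeta=w/18$ and $\psi(\xi)=1+w\xi/6$. Define
$$(R_xf)(\xi)=2\sum_{y,\xi'}(1+wy)P(x,y,\xi'\mid\xi)f(\xi').$$
Direct summation gives $R_x1=\psi-\zeta x$ and $R_x\psi=\psi$.

Let $\Pi_j=x_tx_{t-1}\cdots x_{t-j+1}$, with $\Pi_0=1$, and let $1\le L\le t$. Evaluate $R_{x_{t-L+1}}\cdots R_{x_t}1$ at $\xi_{t-L}$ and average using $\mathbb E[\xi_{t-L}\mid x_0,\dots,x_{t-L}]=x_{t-L}/3$. This gives
$$\mathbb E\Big[\prod_{v=t-L+1}^t(1+wy_v)\,\Big|\,x_0,\dots,x_t\Big]=(1+\zeta x_{t-L})\sum_{j=0}^{L-1}(-\zeta)^j\Pi_j+(-\zeta)^L\Pi_L.\tag{7}$$
The right side is a polynomial in $\zeta$ with real coefficients of modulus at most $2$. Its linear coefficient is $x_{t-L}-x_t$.

Set $m=144\ell$, $\phi=m^{-1/2}$ and $w=\mathrm i\tan\phi$. Then $\zeta=\mathrm i\lambda$ with $\phi/18\le\lambda\le\phi/9$. Let $Y_L=\sum_{v=t-L+1}^ty_v$. Taking imaginary parts in (7) gives
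$$\mathbb E[\sin(\phi Y_L)\mid x_0,\dots,x_t]=\cos^L\!\phi\,\big(\lambda(x_{t-L}-x_t)+e_L\big),\qquad|e_L|\le\frac{2\lambda^3}{1-\lambda^2}\le\frac{\lambda\phi}2 .$$

Define
$$F=\frac1m\sum_{L=1}^m\sin(\phi Y_L),\qquad\bar c=\frac1m\sum_{L=1}^m\cos^L\phi\ \ge\ (1-\phi^2/2)^m\ \ge\ \frac12 .$$
The $x_{t-L}$ are orthonormal, so $\frac1m\sum_L\cos^L\!\phi\;x_{t-L}$ has $L^2$ norm at most $m^{-1/2}=\phi$. Hence
$$\mathbb E\big|\mathbb E[F\mid x_0,\dots,x_t]+\lambda\bar c\,x_t\big|\le\tfrac32\lambda\phi .$$

Player 2 uses the rule $f=\beta F/(3\lambda\bar c)$. It is admissible because $|f|\le12\beta/\phi\le1$. Against it, player 1 earns at most
$$\mathbb E\big|\mathbb E[f+\beta\xi_t\mid x_0,\dots,x_t]\big|\le\frac\beta{3\lambda\bar c}\cdot\frac32\lambda\phi\le\beta\phi=\frac\beta{12\sqrt\ell}.\qquad∎$$

### h) Proof of Theorem 3

By Lemma 4, every $\ell$-truncated profile satisfies
$$D_t\ge\frac\beta{12\sqrt\ell}\qquad(t\ge144\ell).\tag{8}$$
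Part 1 follows from (1) with $\beta=1/(144\sqrt\ell)$.

For part 2, add to the state an independent chain $(c_t,\theta_t)\in\{0,1\}\times\{\pm1\}$ with any initial law. At each step, $c_{t+1}=0$ with probability $p=4^{-\kappa}$, independently of the past. The conditional mean of $\theta_{t+1}$ is $\theta_t/2$ if $c_{t+1}=0$, and $1/2$ if $c_{t+1}=1$. The product transition kernel is positive. Both players observe $c_t$, neither observes $\theta_t$, and
$$r_1=a_1(a_2+\theta\xi).$$

Given $c_0,\dots,c_t$, the stage game is that of Lemma 4 with $\beta=\mathbb E[\theta_t\mid c_0,\dots,c_t]$. Choose the integer $k$ with
$$\frac1{288\sqrt\ell}<2^{-k}\le\frac1{144\sqrt\ell}.$$
Let $t\ge144\ell$, so that $t\ge k$. If the public history ends with a one followed by $k-1$ zeros, then $\beta=2^{-k}$. This event has probability
$$(1-p)p^{k-1}\ge(1-p)(288^2\ell)^{-\kappa}.$$

Best replies may condition on the whole public history, so $D_t$ is the average of its conditional versions. These are nonnegative, and they satisfy (8) on the event above. Therefore
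$$D_t\ge\frac{(1-p)(288^2\ell)^{-\kappa}}{3456\,\ell},$$
and (1) completes the proof. ∎

### i) Proof of Corollary 1

The upper bound is the zero-sum part of Theorem 1. For the lower bounds, let $\delta\uparrow1$.

If $\varepsilon<1/8$, Theorem 2 excludes every $\ell$ with $2^{39(\ell+1)}\le A$. Hence $\ell^*(A,\varepsilon)\ge\lfloor(\log_2A)/39\rfloor$ in Example 1.

Halving the reward in part 1 of Theorem 3 gives $\ell^*(A,\varepsilon)\ge1/(6912\,\varepsilon)$ in Example 2. ∎
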